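# Forcing Strong Convergence Destroys Linear Convergence: A Sharp Black-box Lower Bound in $\ell^2$ and its Applications to Forward-backward Algorithms with a Linesearch

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Viscosity steps are added to the forward-backward algorithm to obtain strong convergence, and inertial steps are added to gain speed. We show that no black-box modification can secure strong convergence and keep the speed of the original algorithm. Take any first-order method, possibly randomized and parallel, whose iterates $y_m$ converge in norm on every solvable convex problem on $\ell^2$ with $L$-Lipschitz gradient. Take any positive nonincreasing sequence with $\sum m\varepsilon_m<\infty$. We construct a problem in this class, depending on the method, on which the plain linesearch algorithm converges linearly in norm, while the objective gap at $y_m$ is at least $\varepsilon_m$ for all large $m$, with probability as close to one as desired. The distance from $y_m$ to the solution set can simultaneously be made to decay arbitrarily slowly. The summability condition is sharp. As an application, we determine the exact exponential order of the number of rounds that a strongly convergent method needs to match $n$ iterations of the plain algorithm on this class.

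*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C60.

*Key words and phrases.* convex minimization, forward-backward algorithm, linesearch, viscosity method, strong convergence, oracle lower bound.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. We consider the problem

$$\min_{x\in H}\{f(x)+g(x)\},\tag{1.1}$$

where $f$ is convex and differentiable, $g$ is proper, lower semicontinuous and convex, and the solution set $S_*$ is nonempty. In 2016, Bello Cruz and Nghia [6] studied the following form of the forward-backward algorithm.

**Algorithm 1.** Fix $x_0\in\operatorname{dom}g$, $\delta\in(0,\frac12)$, $\sigma>0$ and $\theta\in(0,1)$. Put

$$x_{n+1}=\operatorname{prox}_{\gamma_ng}(x_n-\gamma_n\nabla f(x_n)),$$

where $\gamma_n$ is the largest of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

$$\gamma_n\|\nabla f(x_{n+1})-\nabla f(x_n)\|\le\delta\|x_{n+1}-x_n\|.\tag{1.2}$$

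In 2019, Kankam et al. [11] gave a variant, called Algorithm 2 in [7], in which two forward-backward steps share one linesearch. Both algorithms converge weakly. Norm convergence can fail for iterations of this type, as shown by Güler [8] and Hundal [10], and recently for FISTA in [17].

Chumpungam, Sarnmeta and Suantai [7] combined a two-step linesearch with a viscosity step and an inertial step. They proved that the resulting Algorithm 3 converges strongly, and they reported experiments in which it outperforms Algorithms 1 and 2. This raises the question of whether the comparison can be made a theorem, if necessary after redesigning the algorithm. We ask for much less:

*Is there a strongly convergent method that is fast at least on those problems on which Algorithm 1 converges linearly?*

The known results that come closest are of three kinds. First, particular devices for forcing strong convergence, such as those in [3, 16], can be analysed one at a time. For example, Pang [15] proved lower bounds for Haugazeau's algorithm. Such bounds leave open that another device, or a rule for switching between algorithms, does better. Second, the classical oracle bounds [9, 13, 14] apply to all methods. They therefore apply to Algorithm 1 too, and do not separate it from the strongly convergent ones. Third, Tikhonov regularization yields strong convergence together with accelerated worst-case rates, see [2] for dynamics and [12] for algorithms. These results might suggest that strong convergence costs almost nothing.

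We show that the answer to the question is negative in $H=\ell^2$, even when $g=0$ and $\nabla f$ has a known Lipschitz constant $L$. Put $q=1-\min\{\delta,\sigma L\}$. For every strongly convergent method and every positive nonincreasing sequence with $\sum m\varepsilon_m<\infty$, there is a problem on which Algorithm 1 has error $O(q^n)$ in norm, while the method has objective gap at least $\varepsilon_m$ in every sufficiently late round $m$ (Theorem 4.3). For randomized methods this holds with probability arbitrarily close to one. The method may converge to any solution it likes, and it may even run Algorithm 1 internally.

The bound is sharp, because one strongly convergent method has $\sum m(f(y_m)-\min f)<\infty$ on all these problems (Theorem 3.2). In this sense, restricting attention to the problems that Algorithm 1 solves at a linear rate gives strongly convergent methods no advantage at all. We deduce that order $q^{-n}$ rounds are necessary and sufficient to match $n$ iterations of Algorithm 1 (Theorem 4.4).

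The proof borrows two ideas. Turning an orbit towards a new coordinate by many small projections comes from Hundal [10]. Hiding coordinates in a smoothed maximum of shifted affine functions comes from [9, 13, 14]. We combine them so that Algorithm 1 is not delayed by the hidden coordinates, while any other method must either move towards the limit of Algorithm 1 or be slow. A method that always moves towards that limit can be made to diverge.

## 2. PRELIMINARIES

From now on $H=\ell^2$, $\mathcal E$ is its standard basis, and $H_0$ is the set of finite linear combinations of $\mathcal E$. We write $B(x,r)$ for a closed ball and $s_+=\max\{s,0\}$.

Let $\mathcal F_L$ be the class of convex functions $f:H\to\mathbb R$ that have an $L$-Lipschitz gradient and a minimizer. Let $\mathcal C$ be the class of convex $1$-Lipschitz functions $\phi:H\to[0,\infty)$ for which $S_\phi:=\{\phi=0\}$ is nonempty.

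A *method* works in rounds $m=1,2,\dots$. In round $m$ it chooses an *iterate* $y_m\in H$ and a finite list of *queries*, as measurable functions of a random seed and of the answers received in earlier rounds. We consider two kinds.

* A *first-order method* is run on $f\in\mathcal F_L$. The answer to a query $x\in H$ is $(f(x),\nabla f(x))$.
* A *proximal method* is run on $\phi\in\mathcal C$. The answer to a query $(x,t)\in H\times[0,1]$ is $(z,\phi(z))$, where $z=\operatorname{prox}_{t\phi}x$. For $t=0$ this means $z=x$.

A method is *strongly convergent* if, for each function in its class, $\{y_m\}$ converges in norm almost surely. The queries are not restricted in location or in number per round, and they need not converge. By adding a query, we may assume that $y_m$ is a query point of round $m$.

Fix $h\in(0,1]$. For $\phi\in\mathcal C$, define

$$J_\phi=\operatorname{prox}_\phi,\qquad T_\phi=(1-h)I+hJ_\phi,\qquad u_n^\phi=T_\phi^n0,$$

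and let $M_\phi(x)=\min_z\{\phi(z)+\frac12\|x-z\|^2\}$ be the Moreau envelope.

**Lemma 2.1** ([4]). *Let $\phi\in\mathcal C$. Then $z=\operatorname{prox}_{t\phi}x$ if and only if $x-z\in t\partial\phi(z)$. The maps $J_\phi$, $I-J_\phi$ and $T_\phi$ are nonexpansive, $\operatorname{Fix}T_\phi=S_\phi$, and $\{u_n^\phi\}$ converges weakly to a point of $S_\phi$. The function $M_\phi$ is convex, $\nabla M_\phi=I-J_\phi$, $0\le M_\phi\le\phi$, and $\{M_\phi=0\}=S_\phi$.*

We call $\phi\in\mathcal C$ *polyhedral* if it is the maximum of $0$ and finitely many affine functions, its *pieces*, whose gradients lie in $H_0$. Its orbit $\{u_n^\phi\}$ then stays in a finite-dimensional subspace of $H_0$, so it converges in norm. We denote the limit by $p(\phi)$.

The *size* of an affine function $\ell$ is $|\ell(0)|+\|\nabla\ell\|$. A *$\beta$-extension* of $\phi$ is the supremum of $\phi$ and a family, possibly empty, of affine functions of size at most $\beta$.

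**Lemma 2.2.** *Let all the functions below belong to $\mathcal C$.*

(i) *If $\phi\le\psi$ and $\phi(z)=\psi(z)$ at $z=\operatorname{prox}_{t\phi}x$, then $z=\operatorname{prox}_{t\psi}x$.*

(ii) *If $\phi_j\to\phi$ uniformly on bounded sets, then $u_n^{\phi_j}\to u_n^\phi$ for each $n$.*

(iii) *Let $\psi$ and $\psi'$ be $\beta$-extensions of $\phi$. If $z=\operatorname{prox}_{t\psi}x$ and $\psi(z)>\beta(1+\|z\|)$, then $\psi$ and $\psi'$ give the same answer to $(x,t)$.*

*Proof.* In (i) we have $\partial\phi(z)\subseteq\partial\psi(z)$. For (ii), add the strong convexity inequalities of the two proximal problems to get

$$\|J_{\phi_j}x-J_\phi x\|^2\le2\sup_{B(x,1)}|\phi_j-\phi|.$$

The claim follows by nonexpansiveness and induction on $n$. In (iii), the inequality $\psi>\beta(1+\|\cdot\|)$ holds near $z$, and every added function is at most $\beta(1+\|\cdot\|)$. Hence $\psi=\phi=\psi'$ near $z$, so their values and subdifferentials at $z$ agree. □

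The last lemma is needed only for the upper bound.

**Lemma 2.3** ([4, 5]). *In (1.1), let $\nabla f$ be $L$-Lipschitz on $H$, and put $\Phi=f+g$.*

(i) *As $\lambda\downarrow0$, the minimizer of $\Phi+\frac\lambda2\|\cdot\|^2$ converges in norm to $P_{S_*}0$.*

(ii) *If $z'$ is obtained from $z$ by $N\ge1$ steps of FISTA with step size $1/L$, then $\Phi(z')-\min\Phi\le2L\|z-w\|^2/(N+1)^2$ for every $w\in S_*$.*

## 3. MAIN RESULTS

Throughout this section we fix $\nu\in(0,1)$, a positive sequence $\{\rho_n\}_{n\ge0}$, and two sequences satisfying

$$\{\varepsilon_m\},\{d_m\}\text{ are positive and nonincreasing},\qquad\sum_{m=1}^\infty m\varepsilon_m<\infty,\qquad d_m\to0.\tag{3.3}$$

We call a pair $(\phi,c)$ *admissible* if $\phi$ is polyhedral and

$$\phi(0)>0,\qquad c\in H_0\cap\operatorname{int}S_\phi,\qquad\|c\|<6,\qquad\|p(\phi)-c\|>3.$$

We first show that arbitrarily small new pieces can turn the limit of the orbit towards a new coordinate.

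**Lemma 3.4.** *Let $(\phi,c)$ be admissible, let $\beta\in(0,1]$, and let $e\in\mathcal E$ be orthogonal to $c$ and to the gradients of the pieces of $\phi$. Then $\phi$ has a polyhedral $\beta$-extension $\tilde\phi$ such that*

(I) *$c\in\operatorname{int}S_{\tilde\phi}$ and $\langle e,p(\tilde\phi)\rangle>3$;*

(II) *$\tilde\phi=\ell_+$ near $p(\tilde\phi)$ for some nonconstant piece $\ell$ of $\tilde\phi$.*

*Proof.* We begin with a single move. Let $\chi$ be polyhedral, $p=p(\chi)$, and $w\in H_0\cap S_\chi$ with $w\ne p$. For $\eta\in(0,1]$, put

$$v=\frac{p-w}{\|p-w\|},\qquad\chi_\eta=\max\{\chi,\eta\langle v,\cdot-w\rangle\}.$$

The minorant $\eta\langle v,\cdot-w\rangle_+$ of $\chi_\eta$ agrees with it on $[w,p]\subseteq S_\chi$. By Lemma 2.2(i),

$$J_{\chi_\eta}(w+sv)=w+(s-\eta)_+v\qquad(0\le s\le\|p-w\|).$$

Thus $T_{\chi_\eta}^kp\to w$ as $k\to\infty$. Nonexpansiveness gives $\|p(\chi_\eta)-w\|\le\|u_n^{\chi_\eta}-p\|$ for every $n$. Letting $\eta\downarrow0$, using Lemma 2.2(ii), and then letting $n\to\infty$, we obtain

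$$\lim_{\eta\downarrow0}p(\chi_\eta)=w.\tag{3.4}$$

Now let $r=\|p(\phi)-c\|$ and $a=(p(\phi)-c)/r$, so that $a\perp e$. For an integer $K\ge2$, set $\vartheta=\pi/(2K)$ and $\varrho=\cos^2\vartheta$. Since $\varrho^K\to1$, we can fix $K$ with $r\varrho^K>3$. Define

$$w_i=c+r\varrho^i\big(\cos(i\vartheta)a+\sin(i\vartheta)e\big),\qquad0\le i\le K.$$

Then $w_0=p(\phi)$. The points $w_1,\dots,w_K$ lie in $[c,p(\phi))+\mathbb Re$, which is contained in $\operatorname{int}S_\phi$. Moreover,

$$\langle w_{i-1}-w_i,x-w_i\rangle<0\qquad\text{for }1\le i\le K,\quad x\in\{w_{i+1},\dots,w_K,c\}.\tag{3.5}$$

Indeed, a similarity of the plane onto $\mathbb C$ sends $c$ to $0$ and each $w_l$ to the number with modulus $\varrho^{l-i}$ and argument $(l-i)\vartheta$. Then $w_{i-1}-w_i$ has positive real part and negative imaginary part, while $x-w_i$ has negative real part and nonnegative imaginary part.

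Choose $0<\tau<r\varrho^K-3$ so that $w_i\notin B(w_{i-1},\tau)$ for each $i$, and so that (3.5) remains true when $w_{i-1}$ is replaced by any point of $B(w_{i-1},\tau)$. Starting from $\chi^0=\phi$, obtain $\chi^i$ from $\chi^{i-1}$ by a single move with target $w_i$. By (3.4), we can take $\eta$ so small that the new piece has size at most $\beta$ and

$$p(\chi^i)\in B(w_i,\tau)\cap\operatorname{int}S_{\chi^{i-1}}.$$

By the choice of $\tau$, the points $w_{i+1},\dots,w_K,c$ lie in $\operatorname{int}S_{\chi^i}$, so the process can continue. The function $\tilde\phi=\chi^K$ satisfies (I) and (II). □

Until Theorem 3.1, we keep $\tilde\phi,c,e,\beta$ as in Lemma 3.4 and write $p=p(\tilde\phi)$.

**Lemma 3.5.** *There are an integer $n_0\ge0$, numbers $G_0,s\in(0,1]$ and a unit vector $v$ such that $G_0\langle v,\cdot-p\rangle$ is the piece $\ell$ in* (II) *and*

$$\tilde\phi(J_{\tilde\phi}u_n^{\tilde\phi})>0\quad(n<n_0),\qquad u_{n_0}^{\tilde\phi}=p+sG_0v.$$

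*Proof.* Write $u_n=u_n^{\tilde\phi}$, $z_n=J_{\tilde\phi}u_n$ and $\nabla\ell=G_0v$ with $\|v\|=1$. For large $n$, the point $J_{\ell_+}u_n$ is the projection of $u_n$ onto $\{\ell\le0\}$ and is close to $p$. By Lemma 2.2(i) it equals $z_n$, and $\tilde\phi(z_n)=0$.

Let $n_0$ be the first index with $\tilde\phi(z_{n_0})=0$. The convex set $\partial\tilde\phi(z_{n_0})$ contains both $0$ and $u_{n_0}-z_{n_0}$. Hence $z_n=z_{n_0}$ for all $n\ge n_0$, and therefore $z_{n_0}=p$.

Next, $\tilde\phi(u_{n_0})>0$. For $n_0=0$ this follows from admissibility. For $n_0=n+1$, the subgradient inequality gives

$$\tilde\phi(u_{n+1})\ge\tilde\phi(z_n)+(1-h)\|u_n-z_n\|^2>0.$$

So $u_{n_0}-p$ is a nonzero element of $\partial\ell_+(p)$. This forces $\ell(p)=0$ and $u_{n_0}-p=sG_0v$ with $s\in(0,1]$. □

We now define the function on which a method will be tested.

**Construction.** By (3.3), $\sum_k4^k\varepsilon_{2^{k-1}}<\infty$. Hence there is a positive summable sequence $\{r_k\}_{k\ge1}$ with

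$$\frac{r_k}{4^k\varepsilon_{2^{k-1}}}\to\infty,\qquad\sum_{l>k}r_l\ge d_{2^{k-1}}.\tag{3.6}$$

To obtain it, multiply the terms of the series by weights that tend to infinity slowly enough, and add $d_{2^{k-2}}-d_{2^{k-1}}$ to the $k$-th term for $k\ge2$.

By Lemma 3.5, we can decrease $\beta$ so that

$$\tilde\phi(z)>\beta(1+\|z\|)\qquad\text{for }z=J_{\tilde\phi}u_n^{\tilde\phi},\quad n<n_0.\tag{3.7}$$

Choose positive numbers $G_1,G_2,\dots$ with

$$G_i\le\tfrac12G_{i-1},\qquad9G_i\le\min\{\rho_n:n\le n_0+3(i+1)/h\}.\tag{3.8}$$

For $\kappa>0$ and $k\ge1$, define positive numbers $a_k,D_k$ by

$$a_k=\kappa r_k4^{-k},\qquad3D_k^2=a_k2^{-k}.$$

Note that $D_k^2\le a_k/6$. We use the indices $(0,i)$ with $i\ge1$, and $(k,i)$ with $k\ge1$ and $1\le i\le2^k$. Let $b_{k,i}\in\mathcal E$ be distinct vectors orthogonal to $c$, to $e$, and to the gradients of the pieces of $\tilde\phi$. They will be selected in Lemma 3.7. Put

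$$\begin{aligned}\ell_{0,i}(x)&=3G_i^2-G_i\langle b_{0,i},x\rangle,\\ \ell_{k,i}(x)&=a_k\big(3-i2^{-k}-\langle e,x\rangle\big)-D_k\langle b_{k,i},x\rangle\qquad(k\ge1),\\ \psi&=\sup\{\tilde\phi,\ \ell_{k,i}:\text{all }(k,i)\}.\end{aligned}\tag{3.9}$$

For each $\beta'>0$, only finitely many $\ell_{k,i}$ have size greater than $\beta'$. We take $G_1$ and $\kappa$ so small that the following hold.

B1. Every $\ell_{k,i}$ has size at most $\beta$, and every $a_k\le\frac12$.

B2. On $B(p,15G_1)$ we have $\tilde\phi=G_0\langle v,\cdot-p\rangle_+$ and $\langle e,\cdot\rangle>3$.

B3. $\|c\|^2+16\sum_{i\ge1}G_i^2+27\kappa\sum_{k\ge1}r_k<36$.

These conditions do not depend on the selection of the $b_{k,i}$. The left side of B3 is the squared norm of

$$c'=c+\sum_{i\ge1}4G_ib_{0,i}+\sum_{k\ge1}\sum_{i=1}^{2^k}\frac{3a_k}{D_k}b_{k,i}.\tag{3.10}$$

We have $c'\in\operatorname{int}S_{\tilde\phi}$ and $\ell_{k,i}(c')<0$ for all $(k,i)$. In particular, $\psi\in\mathcal C$.

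The next lemma shows that the added functions do not slow down the orbit.

**Lemma 3.6.** *Let $u_*=p+3\sum_{i\ge1}G_ib_{0,i}$. Then $u_*\in S_\psi$, $u_n^\psi\to u_*$, and $\|J_\psi u_n^\psi-u_*\|\le\rho_n$ for all large $n$.*

*Proof.* Substitution in (3.9) gives $\psi(u_*)=0$. Put $v_0=v$ and $v_i=-b_{0,i}$ for $i\ge1$. These vectors are orthonormal, and $\ell_{0,i}=G_i\langle v_i,\cdot-u_*\rangle$. Hence

$$\xi:=\sup_{i\ge0}G_i\langle v_i,\cdot-u_*\rangle_+\le\psi.$$

Consider a point of the form

$$u=u_*+\sum_{i\ge0}s_iG_iv_i,\qquad0\le s_0\le1,\quad0\le s_i\le3\ \ (i\ge1).\tag{3.11}$$

Let $\lambda$ be the least nonnegative number for which the weights $\mu_i=(s_i-\lambda/G_i^2)_+$ have sum at most $1$. The value $3G_1^2$ has this property, and the least such value exists by monotone convergence. If $\lambda>0$, then only finitely many weights are nonzero for parameters near $\lambda$, so continuity gives $\sum\mu_i=1$. Define

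$$z=u-\sum_i\mu_iG_iv_i=u_*+\sum_i\min\{s_i,\lambda/G_i^2\}G_iv_i.$$

Then $\xi(z)=\lambda$, and $G_i\langle v_i,z-u_*\rangle=\lambda$ whenever $\mu_i>0$. For every $x$,

$$\xi(x)\ge\sum_i\mu_iG_i\langle v_i,x-u_*\rangle=\lambda+\langle u-z,x-z\rangle.$$

Thus $z=J_\xi u$. If $j\ge1$ and $\lambda\le3G_j^2$, then (3.8) gives

$$\|z-u_*\|\le\sum_{i<j}\frac{3G_j^2}{G_i}+\sum_{i\ge j}3G_i\le9G_j.\tag{3.12}$$

Taking $j=1$ and using $\|u_*-p\|\le6G_1$, we get $z\in B(p,15G_1)$. Since $z\perp b_{k,i}$ for $k\ge1$, condition B2 shows that $\psi(z)=\xi(z)$. By Lemma 2.2(i), $z=J_\psi u$. Therefore $T_\psi u$ again has the form (3.11), with $s_i$ replaced by $s_i-h\mu_i$.

By (3.7), Lemma 2.2(iii) and Lemma 3.5, we have $u_{n_0}^\psi=p+sG_0v$, which has the form (3.11). So all later points of the orbit have this form. Their coefficients are nonincreasing in $n$, and hence so are their levels $\lambda_n$.

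Suppose that $\lambda_n>3G_j^2$. In each of the steps $n_0,\dots,n$, all weights with $i\ge j$ vanish, so $\sum_{i<j}s_i$ decreases by $h$. This implies $(n-n_0+1)h\le3j$.

Consequently, for $n\ge n_0+3/h$ and $j=\lfloor h(n-n_0)/3\rfloor$, we have $\lambda_n\le3G_j^2$. By (3.12) and (3.8),

$$\|J_\psi u_n^\psi-u_*\|\le9G_j\le\rho_n.$$

Since $G_j\to0$ and $h>0$, it also follows that $u_n^\psi\to u_*$. □

We now hide the vectors $b_{k,i}$ from a given method.

**Lemma 3.7.** *For every proximal method, the $b_{k,i}$ can be selected so that there are an integer $m_0$ and an event $E$ with $\mathbb P(E)\ge1-\nu/2$ on which the run on $\psi$ has the following properties.*

(I) *Every answer $(z,\psi(z))$ has $\psi(z)>0$, and no iterate lies in $S_\psi$.*

(II) *If $m\ge m_0$ and $\langle e,y_m\rangle\le1$, then $M_\psi(y_m)\ge\varepsilon_m$ and $\operatorname{dist}(y_m,S_\psi)\ge d_m$.*

*Proof.* Write $\Gamma_{0,i}=G_i$ and $\Gamma_{k,i}=D_k$ for $k\ge1$. Let $\psi^{[l]}\in\mathcal C$ be the supremum of $\tilde\phi$ and those $\ell_{k,i}$ with $i\le l$. Thus $\psi^{[0]}=\tilde\phi$ and $\psi^{[\infty]}=\psi$.

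First consider a query $(x,t)$ satisfying

$$|\langle b_{k,i},x\rangle|\le\Gamma_{k,i}\qquad\text{for all }(k,i)\text{ with }i\ge m,\tag{3.13}$$

and let $z=\operatorname{prox}_{t\psi^{[m]}}x$. The function $\psi^{[m]}$ is constant along $b_{k,i}$ for $i>m$, and it is $\Gamma_{k,m}$-Lipschitz along $b_{k,m}$. Since $t\le1$, we get

$$|\langle b_{k,m},z\rangle|\le2\Gamma_{k,m},\qquad|\langle b_{k,i},z\rangle|\le\Gamma_{k,i}\quad(i>m).$$

Hence, for all indices with $i>m$,

$$\ell_{0,m}(z)\ge G_m^2\ge4G_i^2\ge\ell_{0,i}(z),\qquad\ell_{k,m}(z)-\ell_{k,i}(z)\ge a_k2^{-k}-3D_k^2=0\quad(k\ge1).$$

By Lemma 2.2(i), all the functions $\psi^{[l]}$ with $m\le l\le\infty$ give the same answer to $(x,t)$, and its value is at least $G_m^2$.

Next we select the vectors. Split the available basis vectors into disjoint infinite sets $\mathcal E_{k,i}$. Suppose that the $b_{k,i}$ with $i<m$ have been chosen, so that $\psi^{[m-1]}$ is defined. Let $Q_m$ be the finite random set of query points in rounds $1,\dots,m$ of the run on $\psi^{[m-1]}$.

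As $b$ runs through $\mathcal E_{k,m}$, the quantity $\max_{x\in Q_m}|\langle b,x\rangle|$ tends to zero for every seed, and hence in probability. For each $k$ such that $(k,m)$ is an index, we can therefore choose a nonrandom $b_{k,m}\in\mathcal E_{k,m}$ with

$$\mathbb P\Big(\max_{x\in Q_m}|\langle b_{k,m},x\rangle|>\Gamma_{k,m}\Big)\le\nu2^{-k-m-2}.$$

Let $E$ be the event that none of these exceptional events occurs. Then $\mathbb P(E)\ge1-\nu/2$.

Fix a seed in $E$. We show by induction on $m$ that the runs on $\psi^{[l]}$, $m-1\le l\le\infty$, receive the same answers before round $m$. This is vacuous for $m=1$. If it holds for $m$, these runs make the same queries in round $m$. Each of those query points belongs to $Q_i$ for every $i\ge m$, so it satisfies (3.13). The first part of the proof then gives the assertion for $m+1$.

Thus, in the run on $\psi$, every query point of round $m$ satisfies (3.13), and every answer has positive value. In particular $y_m$ satisfies (3.13), so $\ell_{0,m}(y_m)>0$. This proves (I).

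For (II), let $\langle e,y_m\rangle\le1$, and choose $k$ with $2^{k-1}\le m<2^k$. Since $\psi\ge\ell_{k,m}$,

$$M_\psi(y_m)\ge\ell_{k,m}(y_m)-\tfrac12\|\nabla\ell_{k,m}\|^2\ge a_k-D_k^2-\tfrac12(a_k^2+D_k^2)\ge\tfrac12a_k.$$

By (3.6), this is at least $\varepsilon_m$ when $m$ is large.

Finally, let $x\in S_\psi$. If $\langle e,x\rangle\ge\frac32$, then $\|x-y_m\|\ge\frac12$. Otherwise, $\ell_{l,i}(x)\le0$ gives $\langle b_{l,i},x\rangle\ge a_l/(2D_l)$ for $l\ge1$. By (3.13),

$$\langle b_{l,i},x-y_m\rangle\ge\frac{a_l}{2D_l}-D_l\ge\frac{a_l}{3D_l}\qquad(m\le i\le2^l).$$

For each $l>k$ there are at least $2^{l-1}$ such indices $i$. Hence

$$\|x-y_m\|^2\ge\sum_{l>k}2^{l-1}\frac{a_l^2}{9D_l^2}=\frac\kappa6\sum_{l>k}r_l\ge\frac\kappa6d_m.$$

Since $d_m\to0$, both cases give $\|x-y_m\|\ge d_m$ once $m$ exceeds a nonrandom index that does not depend on $x$. □

**Theorem 3.1.** *Let $h\in(0,1]$, $\nu\in(0,1)$ and $\rho_n>0$, and suppose that (3.3) holds. For every strongly convergent proximal method there are $\psi\in\mathcal C$, $u_*\in S_\psi$ and an integer $m_0$ such that*

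(i) *$\|J_\psi u_n^\psi-u_*\|\le\rho_n$ for all large $n$;*

(ii) *with probability at least $1-\nu$, no iterate of the run on $\psi$ lies in $S_\psi$, and*

$$M_\psi(y_m)\ge\varepsilon_m,\qquad\operatorname{dist}(y_m,S_\psi)\ge d_m\qquad\text{for all }m\ge m_0.$$

*Proof.* Fix $e_0\in\mathcal E$ and put $\phi_0=(1-\langle e_0,\cdot\rangle)_+$, $c_0=5e_0$ and $\beta_0=1$. Since $p(\phi_0)=e_0$, the pair $(\phi_0,c_0)$ is admissible.

At stage $j\ge1$ we are given an admissible pair $(\phi_{j-1},c_{j-1})$ and $\beta_{j-1}\in(0,1]$. Choose $e_j\in\mathcal E\setminus\{e_0,\dots,e_{j-1}\}$ orthogonal to $c_{j-1}$ and to the gradients of the pieces of $\phi_{j-1}$. Apply Lemmas 3.4–3.7 to these data, obtaining $\tilde\phi,\psi,c',u_*$ and $E$. Let $W$ be the event that $\langle e_j,y_m\rangle>1$ for some $m$ in the run on $\psi$.

**Case 1:** $\mathbb P(E\cap W)\le\nu/2$. Then $\mathbb P(E\setminus W)\ge1-\nu$, and Lemmas 3.6 and 3.7 give the theorem.

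**Case 2:** $\mathbb P(E\cap W)>\nu/2$. For $\beta>0$, let $W_\beta$ be the event that, for some $m$, we have $\langle e_j,y_m\rangle>1$ and every answer in rounds $1,\dots,m$ satisfies $\psi(z)>\beta(1+\|z\|)$. By Lemma 3.7(I), these events increase, as $\beta\downarrow0$, to an event containing $E\cap W$.

Let $\psi_\beta$ be the maximum of $\tilde\phi$ and the finitely many $\ell_{k,i}$ of size greater than $\beta$. It is polyhedral, and $\psi$ is a $\beta$-extension of it. In particular,

$$0\le\psi-\psi_\beta\le\beta(1+\|\cdot\|).$$

Since $u_*\in S_{\psi_\beta}$, we have $\|p(\psi_\beta)-u_*\|\le\|u_n^{\psi_\beta}-u_*\|$ for every $n$. Lemmas 2.2(ii) and 3.6 now give $p(\psi_\beta)\to u_*$ as $\beta\downarrow0$. Also $\langle e_j,u_*\rangle>3$. We can therefore fix $\beta_j\in(0,\beta_{j-1}]$ with

$$\mathbb P(W_{\beta_j})>\nu/2,\qquad\langle e_j,p(\psi_{\beta_j})\rangle>3.$$

Put $\phi_j=\psi_{\beta_j}$. Obtain $c_j$ from (3.10) by deleting the terms whose functions $\ell_{k,i}$ were discarded. Then $c_j\in H_0\cap\operatorname{int}S_{\phi_j}$, $\|c_j\|<6$ and $c_j\perp e_j$. So $(\phi_j,c_j)$ is admissible, and $\phi_j$ is a $\beta_{j-1}$-extension of $\phi_{j-1}$.

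Applying Lemma 2.2(iii) round by round on $W_{\beta_j}$, we see that

$$\mathbb P\Big(\sup_m\langle e_j,y_m\rangle>1\Big)>\frac\nu2\tag{3.14}$$

in the run on *every* $\beta_j$-extension of $\phi_j$ that belongs to $\mathcal C$. We then pass to stage $j+1$.

It remains to show that Case 1 occurs at some stage. Suppose not, and let $\phi_\infty=\sup_j\phi_j$. This is a $\beta_j$-extension of $\phi_j$ for every $j$, and it is nonnegative, convex and $1$-Lipschitz. The sets $S_{\phi_j}$ are nested, closed and convex, so they all contain every weak cluster point of the bounded sequence $\{c_j\}$. Hence $\phi_\infty\in\mathcal C$, and the run on $\phi_\infty$ satisfies (3.14) for every $j$.

In that run, $\{y_m\}$ is almost surely relatively compact. Since $e_j\rightharpoonup0$, we get $\sup_m|\langle e_j,y_m\rangle|\to0$ almost surely as $j\to\infty$. This contradicts (3.14). □

We next show that the summability condition in (3.3) cannot be weakened. The following algorithm uses the familiar idea of decreasing a regularization parameter geometrically, as in Allen-Zhu and Hazan [1]. We include the analysis because we need the summability conclusion.

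**Algorithm 4.** Fix $z_0\in\operatorname{dom}g$ and put $\lambda_k=L4^{-k}$. For $k\ge1$, obtain $z_k$ from $z_{k-1}$ by $2^{k+2}$ steps of FISTA with step size $1/L$, applied to $f+(g+\frac{\lambda_k}2\|\cdot\|^2)$. Perform one step per round, and let $y_m$ be the last $z_k$ completed before round $m$.

Each round uses one gradient of $f$ and one proximal map of $g$, with step size $1/(L+\lambda_k)$.

**Theorem 3.2.** *In (1.1), let $\nabla f$ be $L$-Lipschitz on $H$, and put $\Phi=f+g$. The iterates of Algorithm 4 converge in norm to $P_{S_*}0$, and*

$$\Phi(y_m)-\min\Phi=o(m^{-2}),\qquad\sum_{m=1}^\infty m\big(\Phi(y_m)-\min\Phi\big)<\infty.$$

*Proof.* Let $w_k$ minimize $\Phi_k=\Phi+\frac{\lambda_k}2\|\cdot\|^2$. By Lemma 2.3(i), $w_k\to\bar x:=P_{S_*}0$. Since $-\lambda_kw_k\in\partial\Phi(w_k)$, monotonicity gives

$$\langle4w_k-w_{k+1},w_{k+1}-w_k\rangle\ge0.$$

Hence $\langle w_k,w_{k+1}-w_k\rangle\ge0$, and so $\|w_{k+1}-w_k\|^2\le\|w_{k+1}\|^2-\|w_k\|^2$. It follows that $\sum\|w_{k+1}-w_k\|^2<\infty$.

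Put $t_k=\|z_{k-1}-w_k\|$. Strong convexity and Lemma 2.3(ii) yield

$$\frac{\lambda_k}2\|z_k-w_k\|^2\le\Phi_k(z_k)-\min\Phi_k\le\frac{\lambda_k}8t_k^2.\tag{3.15}$$

Thus $t_{k+1}\le\frac12t_k+\|w_{k+1}-w_k\|$. Consequently $\sum t_k^2<\infty$ and $z_k\to\bar x$.

Let $\Delta_k=(\Phi(z_k)-\min\Phi)/\lambda_k$. In (3.15), bound $\min\Phi_k$ from above first by $\Phi_k(\bar x)$ and then by $\Phi_k(z_{k+1})$. This gives

$$\Delta_k\le\frac{t_k^2}8+\frac{\|\bar x\|^2-\|z_k\|^2}2,\qquad\Delta_k-\frac{\Delta_{k+1}}4\le\frac{t_k^2}8+\frac{\|z_{k+1}\|^2-\|z_k\|^2}2.$$

The first inequality shows that $\Delta_k\to0$. Summing the second then shows that $\sum\Delta_k<\infty$. The point $z_k$ serves as the iterate only in rounds $m\le2^{k+4}$, and its objective gap is $L4^{-k}\Delta_k$. Both estimates follow. □

## 4. APPLICATIONS TO FORWARD-BACKWARD ALGORITHMS WITH A LINESEARCH

Fix $L>0$ and the parameters $\delta,\sigma,\theta$ of Algorithm 1. Let $\{x_n\}$ be its iterates from $x_0=0$, and put

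$$q=1-\min\{\delta,\sigma L\}.$$

Except in Corollary 4.1, we take $g=0$ and $f\in\mathcal F_L$. These problems satisfy assumptions A1 and A2 of [7]. Our lower bounds therefore apply to every first-order method that converges strongly under those assumptions.

**Theorem 4.3.** *Let $\nu\in(0,1)$ and suppose that (3.3) holds. For every first-order method that is strongly convergent on $\mathcal F_L$, there are $f\in\mathcal F_L$, $u_*\in S_*$ and an integer $m_0$ such that*

(i) *Algorithm 1 always accepts the step $\sigma$, and $\|x_n-u_*\|=O(q^n)$;*

(ii) *with probability at least $1-\nu$, no iterate of the method is a solution, and*

$$f(y_m)-\min f\ge\varepsilon_m,\qquad\operatorname{dist}(y_m,S_*)\ge d_m\qquad\text{for all }m\ge m_0.$$

*The conclusion is false for every positive sequence with $\sum m\varepsilon_m=\infty$.*

*Proof.* Let $h=1-q$. For $\psi\in\mathcal C$, the function $f=(h/\sigma)M_\psi$ belongs to $\mathcal F_L$ and has solution set $S_\psi$. Its value and gradient at $x$ are determined by the answer to the query $(x,1)$. So the given method induces a strongly convergent proximal method. Apply Theorem 3.1 to it, with $\rho_n=(q/2)^n$ and with $\sigma\varepsilon_m/h$ in place of $\varepsilon_m$. This gives (ii).

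The map $\sigma\nabla f=h(I-J_\psi)$ is $h$-Lipschitz, and $h\le\delta$. Hence (1.2) always accepts $\sigma$, and $x_n=u_n^\psi$. For large $n$,

$$\|x_{n+1}-u_*\|\le q\|x_n-u_*\|+(q/2)^n,$$

which gives (i). The last assertion follows from Theorem 3.2. □

For example, we may take $\varepsilon_m=(m\log(m+1))^{-2}$ and $d_m=1/\log\log(m+2)$. For a deterministic method, (ii) holds with certainty.

The rate in (i) is the fastest that Algorithm 1 can have on $\mathcal F_L$ unless it starts at a solution. Indeed, (1.2) and $\gamma_n\le\sigma$ give $\|\nabla f(x_{n+1})\|\ge q\|\nabla f(x_n)\|$. Thus, for every $f\in\mathcal F_L$,

$$\frac L2\operatorname{dist}(x_n,S_*)^2\ge f(x_n)-\min f\ge\frac{\|\nabla f(x_n)\|^2}{2L}\ge\frac{\|\nabla f(0)\|^2}{2L}\,q^{2n}.\tag{4.16}$$

Let $N(n)$ be a sequence of positive integers. We say that a method *matches Algorithm 1 within $N$* if, for every $f\in\mathcal F_L$, almost surely

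$$\min_{m\le N(n)}f(y_m)\le f(x_n)\qquad\text{for all large }n.$$

**Theorem 4.4.** *There is a first-order method that is strongly convergent on $\mathcal F_L$ and matches Algorithm 1 within $N$ if and only if*

$$\liminf_{n\to\infty}N(n)q^n>0.$$

*Proof.* Suppose that the limit inferior is positive, and use Algorithm 4 with $z_0=0$. If $\nabla f(0)=0$, then $y_1$ is a solution. Otherwise, Theorem 3.2 gives $f(y_{N(n)})-\min f=o(q^{2n})$, and (4.16) gives the claim.

Suppose that the limit inferior is zero. Choose $n_1<n_2<\cdots$ with $N(n_k)q^{n_k}\le2^{-k}$, and put

$$\varepsilon_m=m^{-3}+\sum_{k:\,N(n_k)\ge m}kq^{2n_k}.$$

This sequence is positive and nonincreasing, and $\sum m\varepsilon_m\le\sum m^{-2}+\sum k4^{-k}<\infty$. Given a strongly convergent method, apply Theorem 4.3 with $\nu=\frac12$ and $d_m=1/m$.

On the event in (ii), the finitely many gaps with $m<m_0$ are positive. Since $kq^{2n_k}\to0$, for all large $k$ we have

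$$\min_{m\le N(n_k)}f(y_m)-\min f\ge kq^{2n_k}.$$

On the other hand, $f(x_{n_k})-\min f=O(q^{2n_k})$ by (i) and (4.16). So the method does not match Algorithm 1 within $N$. □

With the value $\delta=0.1$ used in the experiments of [7], and with $\sigma L\ge0.1$, the required number of rounds has order $(10/9)^n$. When the objective is accessed through its proximal map, the separation can be arbitrarily large.

**Corollary 4.1.** *Let $f=0$, $\nu\in(0,1)$ and $\rho_n>0$, and suppose that (3.3) holds. Consider a method that accesses $g$ through its values and through $\operatorname{prox}_{\gamma g}$ with $0<\gamma\le\sigma$. Suppose that its iterates converge in norm almost surely for every Lipschitz convex $g$ with a minimizer. Then there are such a function $g$ and $u_*\in S_*$ for which $\|x_n-u_*\|\le\rho_n$ for all large $n$, while, with probability at least $1-\nu$,*

$$g(y_m)-\min g\ge\varepsilon_m,\qquad\operatorname{dist}(y_m,S_*)\ge d_m\qquad\text{for all large }m.$$

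*Proof.* For $g=\psi/\sigma$, Algorithm 1 is $x_{n+1}=J_\psi x_n$. Apply Theorem 3.1 with $h=1$ and the sequences $\rho_{n+1}$, $\sigma\varepsilon_m$ and $d_m$, and use $\psi\ge M_\psi$. □

**Remark 4.1.** On the function of Theorem 4.3, the linesearch of Algorithm 2 with the same $\delta$ and $\sigma$ also accepts $\sigma$. That algorithm therefore produces $\{x_{2n}\}$ and converges linearly.

Algorithm 3 of [7] is covered by the lower bound. On $\mathcal F_L$, its linesearch accepts every step at most $2\delta/L$. Hence its step sizes are bounded below, and under conditions C1 and C3 of [7, Theorem 3.1] it is strongly convergent. Each iteration can be carried out in three rounds, by testing the finitely many possible steps in parallel. Applying Theorem 4.3 to $\varepsilon_{\lceil m/3\rceil}$ and $d_{\lceil m/3\rceil}$ gives the same bounds in terms of iterations.

The same argument covers any change to the contraction, the inertial rule or the linesearch, provided that strong convergence is retained and each iteration uses a bounded number of rounds.

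**Remark 4.2.** The hard function must depend on the method, since a method can test one prescribed point for optimality before doing anything else. Infinite dimension is necessary, since in finite dimension Algorithm 1 itself converges strongly.

One also cannot require the hard function to have a unique minimizer. To see this, let $y_m$ be the iterates of Algorithm 4, and put

$$\Lambda_m=1+\sum_{n<m}\|x_{n+1}-x_n\|,\qquad\hat y_m=P_{B(y_m,1/\Lambda_m)}x_m.$$

Each $\hat y_m$ costs a bounded number of additional rounds. If $\Lambda_m\to\infty$, then $\hat y_m\to P_{S_*}0$. Otherwise $\{x_m\}$ converges in norm, its limit is a solution by [6], and $\{\hat y_m\}$ converges to a point of the segment joining these two solutions. So this method is strongly convergent. If the minimizer is unique and Algorithm 1 converges linearly in norm, then $\hat y_m=x_m$ for all large $m$.

## 5. CONCLUSIONS

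The strong convergence theorem of [7] cannot be supplemented by a guarantee of being asymptotically as fast as Algorithm 1 or 2, and no black-box redesign changes this. For each method that converges strongly on $\mathcal F_L$ over $\ell^2$, there are problems in that class on which the plain algorithms converge linearly and the method approaches the solution set arbitrarily slowly, with probability arbitrarily close to one. A positive nonincreasing sequence $\{\varepsilon_m\}$ can be imposed as an eventual lower bound on the objective gaps of every such method exactly when $\sum m\varepsilon_m<\infty$. Matching $n$ iterations of Algorithm 1 requires order $q^{-n}$ rounds, and this order is attained.
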